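# Verification Can Take Far Fewer Noisy Measurements Than Identification: Analytic Systems That Can Be Steered and Balanced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven verification usually learns an unknown system to uniform accuracy $\epsilon$ and then checks an abstraction of the learned model. With one-step data and Gaussian sensor noise, this costs at least order $\epsilon^{-2}$ measurements. We show that the cost can be avoided. We consider deterministic systems with finitely many actions, conditionally sub-Gaussian measurement noise of unknown law, and entire dynamics of at most Gaussian growth, which include the functions in the squared-exponential reproducing kernel Hilbert space. We assume that the learner chooses the experiments, and that the system can be reset, steered from a stable region, and balanced in an unstable one. The steering and balancing conditions are open, and they hold for a damped pendulum with suitable finitely many torque levels. Without knowing any state exactly, we construct a sound finite abstraction from $\rho^{-2}\epsilon^{-o(1)}$ measurements, in time polynomial in $1/\epsilon$. It verifies every linear-time specification, of any horizon, that tolerates disturbances of size $\epsilon$ and state offsets of size $\rho\ge\epsilon$. The factor $\rho^{-2}$ is necessary, and identifying the dynamics to accuracy $\epsilon$ from such experiments requires $\Omega(\epsilon^{-2})$ measurements. If initial states can be set exactly, balancing lets us identify the dynamics from polylogarithmically many noisy measurements.

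## I. Introduction

Autonomous systems are trusted with tasks in which failure is costly, although their dynamics are often known only through sensor data. Formal verification can give guarantees for such systems if it accounts for the error of learning. A standard route has two stages [2]. Regression first gives a model with a uniform error bound, and a finite abstraction of that model is then checked.

Skovbekk, Laurenti, Frew and Lahijanian [1] developed this route for deterministic systems observed through a noisy sensor. They apply Gaussian process (GP) regression to pairs consisting of an exact state and a noisy successor. In their case studies, the undecided region shrinks ever more slowly as the dataset grows. This raises the question of how much data verification requires. If a disturbance of size $\epsilon$ can break the specification, a uniform error bound must be smaller than $\epsilon$, and one-step regression then needs order $\epsilon^{-2}$ measurements.

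Two features of their model suggest that the true price may be lower. First, the noise is only in the sensor, so an unstable mode can magnify a small difference before the sensor sees it. Second, a verifier need not know precisely where states are. Consider a pendulum whose swing passes within $\epsilon$ of the threshold for going over the top. The verdict depends on the relative position of swing and threshold at scale $\epsilon$, but only coarsely on their absolute positions.

There are two obstacles to exploiting this. The amplifier is itself part of the unknown system. Also, an abstraction at resolution $\epsilon$ has polynomially many transitions in $1/\epsilon$. We cannot afford to test them all, and ordinary interpolation is unavailable when no state is known to accuracy $\epsilon$. We show that all the required tests reduce to linear conditions on one unknown vector of dimension $\epsilon^{-o(1)}$, so a few measured outcomes determine the rest.

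Our main result is a superpolynomial separation between verification and identification. It holds for entire dynamics of at most Gaussian growth that can be steered and balanced (Assumptions 1–3). The contributions are:

1. a sound abstraction with disturbance precision $\epsilon$ and output precision $\rho$, built from $\rho^{-2}\epsilon^{-o(1)}$ measurements when the system can only be reset to an unknown state (Theorem 1);
2. a uniform error bound $\epsilon$ from $(\log 1/\epsilon)^{O(1)}$ measurements when initial states can be set exactly (Theorem 2);
3. lower bounds of $\Omega(\epsilon^{-2})$ for identification from resets and for verification from one-step data, and of $\Omega(\rho^{-2})$ for the abstraction (Theorem 3);
4. a controllability criterion for the assumptions, applied to the damped pendulum (Section VI).

The learner chooses the experiments, and they need not satisfy the specification. Constants and exponents depend on the dimension and on the class of systems. The results are asymptotic, and we do not claim a gain at practical sample sizes.

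### A. Related Work

GP-based verification relies on uniform regression bounds such as [3], recently sharpened for non-Gaussian noise in [4]. Convergence of uncertain Markov abstractions under refinement is studied in [5]. Theorem 3(b) applies to every method that uses only one-step data, whatever its regression bound or abstraction. Our notion of abstraction combines approximate simulation [6] with robust completeness [7].

Finite-sample results for nonlinear identification with process noise and observed states give polynomially decaying errors [8]–[10]. When inputs are noisy, classical rates over finite-smoothness classes are logarithmic [11], [12]. Inference from passively observed deterministic orbits is reviewed in [13]. Explosive linear systems can be identified exponentially fast [14], but their states diverge. Our experiments remain in a fixed compact set.

Amplifying an error before measuring it is an old idea. It underlies Schalkwijk–Kailath coding [15] and beta-encoders, which reach exponential precision with imperfect quantizers [16] and even with an unknown gain [17]. Quantum gate set tomography amplifies model errors and recovers a model up to a change of coordinates [18]. These are the closest ideas we know of. They concern linear models with finitely many parameters, whereas our amplifier is an unknown nonlinear map.

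The proofs also borrow covering conditions of the kind used for blenders [19], the comparison of prefixes through suffixes from automata learning [20], and the determinant argument used in self-aware linear regression and for the eluder dimension [21], [22].

## II. Problem Formulation

As in [1], we study the process

$$x(t+1)=f(x(t),a(t)),\qquad y(t)=x(t)+v(t),\tag{1}$$

where $x(t)\in\mathbb R^n$, the action set $A$ is finite, and $f$ is unknown. Each noise component satisfies $\mathbb E[e^{sv^{(i)}}\mid\text{past}]\le e^{R^2s^2/2}$ for all real $s$. Only $R$ is known. We write $f_a=f(\cdot,a)$. For a word $w=a_1\cdots a_k$, the map $f_w$ applies $f_{a_1},\dots,f_{a_k}$ in this order. The states of interest form a compact set $X$.

### A. Experiments

An experiment applies a word and measures the final state. Experiments may be chosen adaptively. We consider two models.

- **Reset model.** One action, denoted $\circ$, is a constant map with unknown value $x_\circ$. Every experiment begins with it.
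- **Placement model.** The learner sets the initial state exactly.

The data in [1] have the form of placement experiments of length one.

### B. Assumptions on the Dynamics

**Assumption 1 (Growth).** Each $f_a$ extends to an entire map with $|f_a(z)|\le Be^{|z|^2/\ell^2}$ on $\mathbb C^n$, for known $B$ and $\ell$.

Let $\mathcal F$ be the set of such systems. It is compact under locally uniform convergence, by Montel's theorem. A function $F$ in the reproducing kernel Hilbert space (RKHS) of $e^{-|x-x'|^2/2\ell^2}$ has the form

$$F(x)=e^{-|x|^2/2\ell^2}\sum_\alpha \frac{c_\alpha x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},$$

and its squared norm is $\sum c_\alpha^2$ [23]. By Cauchy–Schwarz, the RKHS assumption of [1] with this kernel implies Assumption 1. Polynomial and trigonometric dynamics satisfy it as well.

**Assumption 2 (Steering).** There are a compact convex set $H$ with $x_\circ\in\operatorname{int}H$, a compact set $H_0\subset H$ with nonempty interior, and finite sets of words $\mathcal S,\mathcal G$ such that:

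- (S1) For $s\in\mathcal S$, we have $f_s(H)\subset\operatorname{int}H$ and $\|Df_s\|<1$ on $H$.
- (S2) Every point of $H_0$ is reached by a word in $\mathcal S$, and every point of $X$ by a word in $\mathcal G$. Here $w$ *reaches* $y$ if $y=f_w(x)$ for some $x\in\operatorname{int}H_0$ with $Df_w(x)$ invertible.

**Assumption 3 (Balancing).** There are a compact convex set $Z$, a splitting $\mathbb R^n=E^u\oplus E^s$ with $E^u\neq\{0\}$, and finite sets of words $\mathcal B,\mathcal E$ such that:

- (B1) For every $z\in Z$, some $b\in\mathcal B$ has $f_b(z)\in\operatorname{int}Z$.
- (B2) For $b\in\mathcal B$ and $z\in Z$, the blocks of $D=Df_b(z)$ satisfy $\|(D^{uu})^{-1}\|,\|D^{us}\|,\|D^{su}\|,\|D^{ss}\|<1/4$.
- (B3) For every $x\in X$ and $\xi\ne0$, some $e\in\mathcal E$ has $f_e(x)\in\operatorname{int}Z$ and $|(Df_e(x)\xi)^u|>|(Df_e(x)\xi)^s|$.

Thus the state can be held in a region with an unstable direction, and any small displacement can be carried there and turned toward that direction. One unstable direction is enough.

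A *class* is a compact set $\mathcal K\subset\mathcal F$ whose members satisfy the assumptions in question with the same sets, splitting and words. Assumptions 2 and 3 persist under small $C^1$ perturbations, by compactness and the inverse function theorem. Every system that satisfies them therefore has a neighborhood in $\mathcal F$ that is a class. Our algorithms may depend on the class; Remark 1 removes this prior knowledge.

### C. Specifications

An *$\epsilon$-run* is a finite or infinite sequence $x_0,a_0,x_1,\dots$ with $|x_{t+1}-f_{a_t}(x_t)|\le\epsilon$. A trajectory is a $0$-run. Two sequences are *$\rho$-close* if they have the same actions and corresponding states differ by at most $\rho$.

A specification $\psi$ is any set of state–action sequences. Examples are linear temporal logic formulas over regions of interest, possibly restricted to certain initial states or actions.

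**Definition 1 (Satisfaction).** The system *satisfies* $\psi$ if every trajectory contained in $X$ belongs to $\psi$. It does so *with margin $(\rho,\epsilon)$* if every sequence in $X$ that is $\rho$-close to an $\epsilon$-run belongs to $\psi$.

To certify that trajectories never leave a given set, one takes $X$ to contain that set and its one-step successors. The two margins play different roles. Disturbances of size $\epsilon$ are propagated by the dynamics, while offsets of size $\rho$ are not. Near a tipping threshold, $\epsilon$ can be tiny while $\rho$ is of order one.

**Definition 2 (Abstraction).** A *$(\rho,\epsilon)$-abstraction* is a finite directed graph, with an action on each edge and an output in $\mathbb R^n$ at each vertex, such that:

1. every trajectory in $X$ is $\rho$-close to the output sequence of a path;
2. the output sequence of every path is $\rho$-close to an $\epsilon$-run.

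### D. Problem Statement

**Problem 1.** Given $0<\epsilon\le\rho\le1$ and $0<\delta\le1/2$, construct a $(\rho,\epsilon)$-abstraction of Process (1) with probability at least $1-\delta$, using as few measurements as possible.

We first learn a coarse model by averaging. Steering words then serve as abstract states. To decide whether two words lead to nearly the same state, we carry both states to $Z$ and balance them with the same actions. Almost all of these experiments are predicted from earlier ones and never run.

## III. Preliminaries

Fix a class $\mathcal K$ and let $f\in\mathcal K$. Constants $C$, and all $O(\cdot)$ and $o(\cdot)$ terms, depend only on the class, its sets and words, and $R$.

### A. Queries

A *query of accuracy $\tau$* estimates the final state of an experiment within $\tau$. We repeat the experiment $O(\tau^{-2}\log(M/\delta))$ times and average. By the Azuma–Hoeffding inequality, $M$ adaptively chosen queries are then all correct with probability at least $1-\delta$. All later arguments take place on this event. Outside it, an algorithm is stopped when it exceeds its budget.

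### B. Polynomial Models

For a tuple of power series $h=(h_a)$, define

$$\|h\|=\sum_{a,i,\alpha}|h^{(i)}_{a,\alpha}|\,W^{|\alpha|}.$$

Complex coefficients are allowed, and the reset component is always constant. We fix $W$ large enough that the following holds. For each of the finitely many fixed words $w$ used below, $(f+h)_w(z)$ is holomorphic and uniformly bounded for small $\|h\|$ and for $z$ in a complex neighborhood of the relevant compact sets. Cauchy's estimates then bound its first two derivatives in $(h,z)$.

Let $f^{[k]}$ be the Taylor polynomial of degree $k$. Cauchy's estimates on the polydisc of radius $2\sqrt k$, with Assumption 1, give

$$\|f-f^{[k]}\|\le C^k k^{-k/2}.\tag{2}$$

**Lemma 1 (Fitting).** Fix a cube $Q$. Let $\tau$ be small and let $k$ be the least integer with $k^{-k/2}\le\tau$. Suppose the values of each $f_a$ are known within $\tau$ at one point in each of the $k^{3n}$ congruent subcubes of $Q$. Then the least-squares polynomial $\bar f$ of degree $k$ satisfies $\|f-\bar f\|\le C^k\tau=\tau^{1-o(1)}$.

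For the reset action we fit a constant. The proofs of all lemmas are in the Appendix.

### C. Uniform Constants

From now on we use the equivalent norm $|z|=\max(|z^u|,|z^s|)$, which changes $\rho$ and $\epsilon$ only by constant factors. Let $Z[t]$ be the set of points whose closed $t$-ball lies in $Z$.

There are $L\ge2$ and $c,r\in(0,1/2)$ such that the following hold whenever a real model $\bar f$ and a complex model $g$ are close enough to $f$. The number $L$ is a Lipschitz constant for $f_b,\bar f_b$ on $Z$, and for $f_e,\bar f_e,f_a$ on the unit neighborhood of $X$.

- (U1) For every $z\in Z$, some $b\in\mathcal B$ has $\bar f_b(z)\in Z[3r]$.
- (U2) The model $\bar f$ satisfies (B2). On the complex $r$-ball around any $z\in Z$, we have $\|Dg_b-D\bar f_b(z)\|\le1/4$.
- (U3) Let $z,z'\in Z$ and $\zeta=z-z'$, with $|\zeta^s|\le|\zeta^u|\le r$. Then $\zeta_1=f_b(z)-f_b(z')$ satisfies $|\zeta_1^u|\ge\max(2|\zeta^u|,|\zeta_1^s|)$.
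- (U4) Let $x,x',x''$ lie within $2r$ of one point of $X$. Then for some $e\in\mathcal E$, we have $\bar f_e(x)\in Z[3r]$, and $\zeta=f_e(x')-f_e(x'')$ satisfies $|\zeta^u|\ge\max(c|x'-x''|,|\zeta^s|)$.

To see this, note that the strict inequalities in Assumption 3 hold with a uniform margin, by compactness. For small $r$, uniform continuity gives (U1), (U2) and (U4). It also makes the nonlinear remainder in (U3) at most $|\zeta|/4$, so (B2) gives $|\zeta_1^u|\ge\frac72|\zeta^u|$ and $|\zeta_1^s|\le\frac34|\zeta^u|$.

## IV. Abstraction

Sections IV-A to IV-C use Assumption 3, a small $\epsilon$, and a real polynomial model $\bar f$ of degree at most $\log(1/\epsilon)$ such that

$$\|f-\bar f\|\le\eta,\qquad \epsilon\le\eta\le e^{-\sqrt{\log(1/\epsilon)}}.\tag{3}$$

Put $q=\log\epsilon/\log\eta$, so that $1\le q\le\sqrt{\log(1/\epsilon)}$. Define

$$\sigma=\frac{r}{20L},\qquad \tau=\frac{\sigma}{12L},$$

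$$T_0=\Big\lceil\log_2\frac1{c\epsilon}\Big\rceil,\qquad \lambda=\sigma L^{-T_0},\qquad T=\Big\lceil3\log_2\frac1\lambda\Big\rceil.$$

The accuracies $\sigma$ and $\tau$ are constants, and $\epsilon^C\le\lambda\le\epsilon$. Since $\eta$ is small, every error of order $\eta$ below is at most $\tau$.

### A. Tests and Records

A *preparation* $p$ is an experiment of one of two kinds, optionally followed by one further action:

- in the reset model, under Assumption 2, a word $\circ s_1\cdots s_jw$ with $s_i\in\mathcal S$, $w\in\mathcal G$ and $j=O(\log 1/\epsilon)$;
- in the placement model, a placement at a point of $X$ or of a fixed cube.

Let $p(g)$ be its final state under the model $g$. This is holomorphic in $g$ on a fixed ball around $f$, and

$$|p(g)-p(f)|\le C\|g-f\|,\tag{4}$$

uniformly in $p$. For placements this is immediate. For resets, the maps $f_s$ contract by a factor $\theta<1$ on a complex neighborhood of $H$. The Euclidean deviation therefore obeys $d_{i+1}\le\theta d_i+C\|g-f\|$, which gives (4).

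A *test of length $t$* is an experiment $p\,e\,b_1\cdots b_t$ with $e\in\mathcal E$ and $b_i\in\mathcal B$. Its states under $g$ are

$$z_0(g)=g_e(p(g)),\qquad z_i(g)=g_{b_i}(z_{i-1}(g)).$$

The test is *admissible* if all $z_i(f)$ lie in $Z[2r]$. Fix a finite $\tau/2$-net of $Z$, which we call the grid.

**Definition 3 (Record).** A *record* is a test of length $T$ together with grid points $\bar z_0,\dots,\bar z_T\in Z[r]$ such that

$$|\bar z_0-z_0(\bar f)|\le2L\tau,\qquad |\bar z_t-\bar f_{b_t}(\bar z_{t-1})|\le2L\tau\quad(1\le t\le T).$$

A record is a coarse proposal for what happens during a test. Because of the instability, the coarse model cannot tell which proposals are true. The next lemma expresses their truth through a function that is well behaved however long the test is.

**Lemma 2 (Defect of a record).** There is a constant $\eta_0>0$ such that each record defines a holomorphic function $\Phi$ on $\{g:\|g-\bar f\|\le\eta_0\}$, with values in the complexification of $E^u$ and $|\Phi|\le1$. It has the following properties.

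(a) If $|z_t(f)-\bar z_t|\le\tau$ for all $t\le T$, then $|\Phi(f)|\le\lambda^3$.

(b) If $|\Phi(f)|\le\lambda$, then $|z_t(f)-\bar z_t|\le2\sigma$ for all $t\le T_0$.

The vector $\Phi(g)$ is the unstable displacement between the prepared state and a state whose orbit follows the record. Computing it requires only contractions, because the unstable coordinate is solved backward in time.

**Lemma 3 (Linear representation).** There are $N,S\le(\log1/\epsilon)^{Cq}$ and a vector $\phi\in[-1,1]^N$, common to all records, with the following property. For each record one can compute, from $\bar f$ and in $\epsilon^{-o(1)}$ operations, a real matrix $\Lambda$ with at most $n$ rows and entries bounded by $S$ such that

$$|\Phi(f)-\Lambda\phi|\le\lambda^3.$$

The entries of $\phi$ are monomials in the Taylor coefficients of $f-\bar f$. We never estimate $\phi$. We only collect vectors that are nearly orthogonal to it.

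### B. Predicting Tests

The predictor maintains an $N\times N$ matrix $G$, initially $\lambda^6I$. A record is *certified* if every row $u$ of its matrix $\Lambda$ satisfies $u^\top G^{-1}u\le1$. Given an admissible test of length $t\le T_0$, the predictor proceeds as follows.

1. If some certified record begins with this test, return its point $\bar z_t$.
2. Otherwise, query each state of the test with accuracy $\tau/2$ and round to the grid.
3. Extend the test to length $T$. At each step, append a word given by (U1) at the latest estimate, query the new state, and round it.
4. Add $uu^\top$ to $G$ for each row $u$ of the resulting record, and return its point $\bar z_t$.

**Proposition 1 (Prediction).** On any sequence of admissible tests of length at most $T_0$, every answer is within $2\sigma$ of the true final state. The total number of queries is at most $(\log1/\epsilon)^{Cq}$, and each has constant accuracy. Each answer takes $\epsilon^{-C}$ operations.

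*Proof.* In Step 3, each new true state lies within $L\tau+C\eta\le r$ of $Z[3r]$, hence in $Z[2r]$. All estimates therefore lie in $Z[r]$ and are within $\tau$ of the truth. Their one-step discrepancies are at most $\tau+L\tau+C\eta\le2L\tau$, and the condition at time zero holds likewise. They thus form a record.

That record was not certified, since Step 1 would have found it. Some row has $u^\top G^{-1}u>1$, so Step 4 at least doubles $\det G$. After $J$ measured records,

$$2^J\le\big(1+nJNS^2\lambda^{-6}\big)^N.$$

Hence $J\le(\log1/\epsilon)^{Cq}=\epsilon^{-o(1)}$. Each record uses $T+1$ queries, which proves the query bound.

By Lemmas 2(a) and 3, each row of a measured record satisfies $|u\cdot\phi|\le2\lambda^3$. Therefore $\phi^\top G\phi\le\lambda^6(N+4nJ)$. By Cauchy–Schwarz, each row of a certified record satisfies $|u\cdot\phi|^2\le\phi^\top G\phi$. For such a record and small $\epsilon$,

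$$|\Phi(f)|\le\lambda^3\Big(1+\sqrt{n(N+4nJ)}\Big)\le\lambda.$$

Lemma 2(b) shows that the answer in Step 1 is correct.

Finally, at most $C^T\le\epsilon^{-C}$ records begin with a given test, so Step 1 can enumerate them. ∎

### C. Comparing States

Let $p,p'$ be preparations with $p(\bar f)$ within $r$ of $X$. We compare them as follows.

If $|p(\bar f)-p'(\bar f)|>\sigma$, answer *different*. Otherwise, for each $e\in\mathcal E$ with $\bar f_e(p(\bar f))\in Z[3r]$, start with the tests $pe$ and $p'e$ and repeat the following for $t=0,\dots,T_0$:

- obtain predictions $\hat z_t,\hat z'_t$ for the two tests;
- if $|\hat z_t-\hat z'_t|>5\sigma$, stop and answer *different*;
- otherwise, append to both tests a word $b$ with $\bar f_b(\hat z_t)\in Z[3r]$.

If no step answers *different*, answer *equal*.

**Proposition 2 (Comparison).** If $|p(f)-p'(f)|\le\lambda/L$, the answer is *equal*. If the answer is *equal*, then $|p(f)-p'(f)|\le\epsilon$.

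*Proof.* Write $z_t,z'_t$ for the true states. We first check that both tests remain admissible. At time zero, both states are within $L\sigma+C\eta\le r$ of $Z[3r]$. If the procedure passes time $t$, both are within $7\sigma$ of $\hat z_t$. Their successors are then within $7L\sigma+C\eta\le r$ of $Z[3r]$. So Proposition 1 applies throughout.

Suppose $|p(f)-p'(f)|\le\lambda/L$. The initial check passes by (4). Moreover $|z_t-z'_t|\le L^t\lambda\le\sigma$, so the predictions differ by at most $5\sigma$.

Conversely, suppose the answer is *equal*. Choose $e$ by (U4), with $x=p(\bar f)$, $x'=p(f)$ and $x''=p'(f)$. The procedure uses this $e$, and $|z_t-z'_t|\le9\sigma\le r$ for all $t\le T_0$. By (U3),

$$2^{T_0}c\,|p(f)-p'(f)|\le r\le1.$$

The choice of $T_0$ completes the proof. ∎

### D. States and Transitions

**Theorem 1.** Let $\mathcal K$ be a class satisfying Assumptions 1–3. In the reset model, there is an algorithm that solves Problem 1 for every $f\in\mathcal K$ with

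$$\rho^{-2}\,\epsilon^{-o(1)}\log(1/\delta)$$

measurements, where $o(1)\to0$ as $\epsilon\to0$, uniformly in $\rho$ and $\delta$. Each experiment has $O(\log1/\epsilon)$ steps. Apart from averaging the measurements, the algorithm uses $\epsilon^{-C}$ arithmetic operations and membership tests.

*Proof.* Let $c_1$ be a small constant. Replacing $\epsilon$ by $c_1\epsilon$, we may assume that $\epsilon$ is small and $\epsilon\le c_1\rho$. Set

$$\eta=\min\Big\{c_1\rho,\ e^{-\sqrt{\log(1/\epsilon)}}\Big\}.$$

*Density of prepared states.* Applying (S2) $j$ times writes any point of $H_0$ as $f_{s_1\cdots s_j}(x')$ with $x'\in H_0$. By (S1), the word $\circ s_1\cdots s_j$ ends within $C\theta^j$ of that point. After appending a word of $\mathcal G$, the same holds for any point of $X$.

*Coarse model.* Fix a cube $Q\subset H_0$. Choose $\tau_1=\eta^{1+o(1)}$ so that Lemma 1 gives error $\eta$, and let $k$ be the corresponding degree. For $j=O(\log k)$, the words $\circ s_1\cdots s_j$ end within a quarter of a side length of the center of every subcube.

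Query these $k^{O(1)}$ words and their one-action extensions, with accuracy a small multiple of $\tau_1$. Each subcube then contains an estimated state. Since each $f_a$ is Lipschitz near $H$, its value at that estimated state is known within $\tau_1$. Lemma 1 yields a model $\bar f$ satisfying (3), of degree $o(\log 1/\epsilon)$.

*The graph.* Take a larger $j=O(\log1/\epsilon)$, so that every point of $X$ is within $\lambda/(2L^2)$ of $p(f)$ for some word $p=\circ s_1\cdots s_jw$. The vertices are those words of this form for which $p(\bar f)$ is within $r$ of $X$. The output of $p$ is $p(\bar f)$. We include the edge $p\xrightarrow{a}p'$ if comparing $p'$ with $pa$ gives *equal*. All comparisons share one predictor.

*Correctness.* Let $(x_t,a_t)$ be a trajectory in $X$. Choose words $p_t$ with $|p_t(f)-x_t|\le\lambda/(2L^2)$. By (4), they are vertices and their outputs are within $\rho$ of $x_t$. Also,

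$$|p_{t+1}(f)-f_{a_t}(p_t(f))|\le(1+L)\frac{\lambda}{2L^2}\le\frac\lambda L.$$

By Proposition 2, they form a path.

Conversely, let $(p_t,a_t)$ be a path. By Proposition 2, the states $p_t(f)$ form an $\epsilon$-run. By (4), they are within $\rho$ of the outputs.

*Cost.* There are $\epsilon^{-o(1)}$ queries in total. Each has accuracy either constant or $\eta^{1+o(1)}$, and $\eta^{-2-o(1)}\le\rho^{-2}\epsilon^{-o(1)}$. The graph has at most $\epsilon^{-C}$ vertices, so Proposition 1 also gives the operation count. ∎

## V. Verification

### A. Model Checking and Correctness

Construct a $(\rho/2,\epsilon/2)$-abstraction. Accept $\psi$ if it contains every sequence in $X$ that is $\rho/2$-close to the output sequence of a path. For a linear temporal logic formula, this is finite model checking: each vertex may carry any label that occurs in $X$ within $\rho/2$ of its output.

**Corollary 1.** Under the hypotheses of Theorem 1, with probability at least $1-\delta$, the following holds for all specifications simultaneously. Every accepted specification is satisfied, and every specification satisfied with margin $(\rho,\epsilon)$ is accepted.

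*Proof.* The first statement follows from condition 1 of Definition 2. The second follows from condition 2 and the triangle inequality. ∎

The guarantee covers every action sequence, and hence every strategy driven by noisy measurements. The confidence $1-\delta$ refers to the data and does not deteriorate with the horizon.

### B. Uniform Error Bounds from Exact Initial States

In the placement model, a comparison with a known point reveals an absolute position. We can then improve the coarse model and repeat.

**Theorem 2.** Let $\mathcal K$ be a class satisfying Assumptions 1 and 3. Suppose there is a cube $Q$ with $f_a(Q)\subset X$ for all $f\in\mathcal K$ and $a\in A$. In the placement model, for small $\epsilon$, an algorithm using $(\log1/\epsilon)^C\log(1/\delta)$ measurements returns $\bar f$ such that, with probability at least $1-\delta$,

$$\max_{a\in A}\ \sup_{x\in X}|f_a(x)-\bar f_a(x)|\le\epsilon.$$

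Experiment lengths and operation counts are as in Theorem 1.

*Proof.* One-step queries and Lemma 1 give a model whose error $\eta$ is a sufficiently small constant.

Given a model with error $\eta$, use Section IV with $\eta^3$ in place of $\epsilon$, so that $q=3$. For each action $a$ and each point $x\in Q$ needed by Lemma 1, compare the points of a $\lambda/L$-net of $X$ with the preparation "place at $x$ and apply $a$". By Proposition 2, at least one comparison answers *equal*, and any such net point is within $\eta^3$ of $f_a(x)$.

Lemma 1 now gives a model with error $\eta^{3-o(1)}\le\eta^2$. By Proposition 1, this round uses $(\log1/\eta)^C$ queries of constant accuracy. After $O(\log\log1/\epsilon)$ rounds the error is at most $\epsilon$, and $\log(1/\eta)=O(\log1/\epsilon)$ in every round. ∎

### C. Lower Bounds

**Theorem 3.** Let the noise be i.i.d. $\mathcal N(0,R^2I)$. Consider adaptive procedures that use at most $d$ measurements and succeed with probability at least $3/4$.

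(a) Let $f$ satisfy Assumptions 2 and 3, and Assumption 1 with constants $(B/2,2\ell)$. Let $x_\circ\in\operatorname{int}X$. In the reset model, a procedure that succeeds on a neighborhood of $f$ in $\mathcal F$ needs $d=\Omega(\epsilon^{-2})$ to estimate the non-reset maps within $\epsilon$ on $X$. It needs $d=\Omega(\rho^{-2})$ to produce a $(\rho,\epsilon)$-abstraction with $\epsilon\le\rho$.

(b) There are a class satisfying Assumptions 1–3 and a specification for which distinguishing margin $(1/4,\epsilon)$ from violation needs $d=\Omega(\epsilon^{-2})$ placement experiments of length one.

(c) Without Assumptions 2 and 3, the same task can need $d=\Omega(\epsilon^{-1})$ in the reset model, whatever the length of the experiments.

*Proof.* Suppose the final states of two systems differ by at most $\Delta$ in every allowed experiment. The relative entropy between the laws of the data is then at most $d\Delta^2/(2R^2)$. By Pinsker's inequality, distinguishing the systems needs $d\ge R^2/\Delta^2$.

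(a) For a small vector $\xi$, let $g_a(x)=f_a(x-\xi)+\xi$ for every action, including the reset. Then $g\in\mathcal F$, and every state in every experiment is shifted by exactly $\xi$.

By Assumption 2, some non-reset map $f_a$ is not a translation. Since it is entire and $X$ has interior, $Df_a(x)\neq I$ at some $x\in X$. For a suitable direction of $\xi$, the difference $|g_a(x)-f_a(x)|$ is at least a constant times $|\xi|$. Taking $|\xi|=C\epsilon$ proves the first claim.

Next, a $(\rho,\epsilon)$-abstraction has an edge labeled $\circ$. The output at the head of any such edge is within $2\rho$ of the reset state. Taking $|\xi|=5\rho$ proves the second claim.

(b) Take a system satisfying the assumptions with $X=[-1,1]^n$, such as the one in Section VI-B. Add two actions, with maps $x\mapsto(\gamma,0,\dots,0)$ and $x\mapsto2x$. The specification requires $x^{(1)}\le1/4$ after the first action and any number of repetitions of the second.

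If $\gamma=-2\epsilon$, every $\epsilon$-run has $x^{(1)}\le-\epsilon$ at those times, which gives margin $(1/4,\epsilon)$. If $\gamma=2\epsilon$, the specification is violated. One-step outcomes differ by at most $4\epsilon$.

(c) Let $X=[-1,1]$ and $x_\circ=-1/2$, and let the only other action be $x\mapsto x+x^2+\gamma$. Require $x\le1/4$ at all times after a reset. For $\gamma=-\epsilon$, all $\epsilon$-runs stay in $[-1,0]$ after a reset, which gives margin $(1/4,\epsilon)$. Every small $\gamma>0$ violates the specification.

The gap between the orbits for $\gamma=0$ and $\gamma=-\epsilon$ satisfies $0\le d_{t+1}\le d_t-d_t^2+\epsilon$, so it never exceeds $\sqrt\epsilon$. Experiments are finite, so the law of the data converges in total variation as $\gamma\downarrow0$, by Scheffé's lemma. The bound therefore holds with $\Delta=\sqrt\epsilon$. ∎

Theorems 1 and 3(a) give the separation. For fixed $\rho$, the same systems can be verified from $\epsilon^{-o(1)}$ measurements but identified only from $\Omega(\epsilon^{-2})$. The lower bounds are stated for $\mathcal F$, which contains the translated systems used above, and not for an RKHS ball.

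### D. Scope of the Algorithm

**Remark 1 (Prior knowledge).** In Theorem 1, the class need not be supplied. Cover the systems satisfying the assumptions by the relative interiors of countably many classes $\mathcal K_i$. At stage $j$, query all experiments of length at most $j$ with accuracy $1/j$, using summable failure probabilities. Stop when some $\mathcal K_i$ with $i\le j$ contains every system in $\mathcal F$ consistent with the answers.

A system that agrees with $f$ in all experiments agrees with it on $H_0$, and hence equals $f$. By compactness, the procedure stops by a stage that depends only on $f$. The added measurements do not depend on $\rho$ or $\epsilon$. We make no claim about the computational cost of this preliminary step.

**Remark 2 (Small process disturbances).** Every experiment has $O(\log1/\epsilon)$ steps in a fixed compact set. Disturbances of size $\epsilon^{C}$, for large $C$, therefore move final states by much less than the accuracies queried. Both upper bounds continue to hold for the nominal map $f$.

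## VI. Case Studies

We now show that the assumptions follow from familiar control properties.

### A. Systems with a Stable and an Unstable Equilibrium

**Proposition 3.** Let $x^+=F(x,u)$ be a $C^1$ system with inputs in an open set. Suppose it has equilibria $x_-$ and $x_+$ with controllable linearizations. Assume that the state Jacobian is invertible and Schur stable at $x_-$, and hyperbolic with an unstable eigenvalue at $x_+$. Assume also that:

1. each $x\in X$ is reachable from $x_-$ along a trajectory with invertible state Jacobians;
2. for each $x\in X$ and $\xi\ne0$, some input sequence takes $x$ to $x_+$, and its derivative takes $\xi$ outside the stable subspace.

Then some finite set of inputs, together with a reset to $x_-$, satisfies Assumptions 2 and 3.

The proof, in the Appendix, is a finite covering argument.

### B. Damped Pendulum

Consider

$$\vartheta^+=\vartheta+\Delta\omega,\qquad \omega^+=\omega+\Delta(u-\sin\vartheta-\mu\omega),$$

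with $u\in\mathbb R$, $0<\Delta<\mu$ and $\Delta\mu+\Delta^2<1$. The Jacobian has trace $2-\Delta\mu$ and determinant $1-\Delta\mu+\Delta^2\cos\vartheta>0$. The equilibrium $(0,0)$ is Schur stable, and $(\pi,0)$ is a saddle.

The angles $\vartheta_2,\vartheta_3,\dots$ can be prescribed freely. Hence both linearizations are controllable, and condition 1 holds for every compact $X$.

For condition 2, choose a trajectory with $\vartheta_t=\pi$ for $t\ge5$. The angular component of a tangent vector obeys

$$d_{t+2}=(2-\Delta\mu)d_{t+1}-(1-\Delta\mu+\Delta^2\cos\vartheta_t)d_t.$$

A zero of this sequence is followed by two nonzero terms, so $d_td_{t+1}\neq0$ for some $t\in\{2,3,4\}$. Changing $\cos\vartheta_t$ alone changes the ratio $d_{t+2}/d_{t+1}$. The later Jacobians are unchanged and invertible, so the final direction changes too. Only one direction is stable, and we can avoid it.

The pendulum with a suitable finite set of torques therefore satisfies Assumptions 1–3, as does every nearby system in $\mathcal F$. Further actions satisfying Assumption 1, such as closed-loop modes to be verified, may be added freely.

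## VII. Conclusion

For deterministic entire systems that can be reset, steered and balanced, the measurement cost of an abstraction is set by its output precision $\rho$. The disturbance precision $\epsilon$ contributes only a subpolynomial factor. In the reset model, any method that first certifies a uniform model error of size $\epsilon$ must pay order $\epsilon^{-2}$.

Three questions remain open: whether the factor $\epsilon^{-o(1)}$ can be made polylogarithmic, how much of the gain survives under finite smoothness or larger process noise, and whether it can be obtained with experiments that are themselves safe.

## Appendix

### Proof of Lemma 1

We use two classical inequalities [24]. If a univariate polynomial $P$ of degree at most $k$ is bounded by one on $[-1,1]$, then $|P'|\le k^2$ there (Markov), and $|P(z)|\le(2|z|+1)^k$ on $\mathbb C$ (Bernstein).

By (2), the polynomial $f^{[k]}$ fits the data within $C^k\tau$. By least-squares optimality, each component $P$ of $\bar f-f^{[k]}$ is at most $2k^{3n/2}C^k\tau$ in absolute value at the data points.

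Markov's inequality bounds the variation of $P$ on a subcube by $(2n/k)\sup_Q|P|$. For $k\ge4n$, it follows that $\sup_Q|P|$ is at most twice the maximum at the data points. Bernstein's inequality in each variable bounds $P$ on the polydisc of radius $2W$ by $C^k\sup_Q|P|$. Cauchy's estimates give $\|P\|\le C^k\tau$, and (2) completes the bound.

Finally, $k=o(\log1/\tau)$, so $C^k=\tau^{-o(1)}$. ∎

### Proof of Lemma 2

We seek a $g$-orbit $\tilde z_t=\bar z_t+\zeta_t$ under $b_1,\dots,b_T$, with boundary conditions $\tilde z_0^s=z_0(g)^s$ and $\zeta_T^u=0$. Put

$$D_t=D\bar f_{b_t}(\bar z_{t-1}),\qquad E_t(\zeta)=g_{b_t}(\bar z_{t-1}+\zeta)-\bar z_t-D_t\zeta.$$

By (U2), $E_t$ is $1/4$-Lipschitz on $|\zeta|\le\sigma$. If $\eta_0$ is small, Definition 3 and (4) bound both $|E_t(0)|$ and $|z_0(g)-\bar z_0|$ by $3L\tau=\sigma/4$.

The orbit equations are equivalent to the fixed-point system

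$$\begin{aligned}
\zeta_0^s&=(z_0(g)-\bar z_0)^s,\qquad \zeta_T^u=0,\\
\zeta_{t-1}^u&=(D_t^{uu})^{-1}\big(\zeta_t^u-D_t^{us}\zeta_{t-1}^s-E_t^u(\zeta_{t-1})\big),\\
\zeta_t^s&=D_t^{su}\zeta_{t-1}^u+D_t^{ss}\zeta_{t-1}^s+E_t^s(\zeta_{t-1}).
\end{aligned}\tag{5}$$

The right-hand side is a $3/4$-contraction in $\max_t|\zeta_t|$, and it moves the origin by at most $\sigma/4$. It therefore preserves the ball of radius $\sigma$. Its iterates from zero are holomorphic in $g$, are real for real $g$, and converge uniformly. Define

$$\Phi(g)=z_0(g)^u-\tilde z_0(g)^u.$$

This function is holomorphic, and $|\Phi|\le5\sigma/4\le1$.

For $g=f$, the orbits $z_t(f)$ and $\tilde z_t(f)$ initially differ by the vector $\Phi(f)\in E^u$.

(a) Both orbits stay in $Z$ and within $\sigma+\tau\le r$ of each other. By (U3), $2^T|\Phi(f)|\le r$, so $|\Phi(f)|\le\lambda^3$.

(b) By induction on $t\le T_0$, both orbits lie in $Z$ and differ by at most $L^t\lambda\le\sigma$. Hence $|z_t(f)-\bar z_t|\le2\sigma$. ∎

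### Proof of Lemma 3

We make three approximations, each with error at most $C\lambda^4$.

First, replace $\Phi$ by the function $\Phi_1$ obtained from $O(\log1/\lambda)$ iterations of (5). It is still holomorphic and bounded by one on the ball of radius $\eta_0$ around $\bar f$.

Second, truncate $f-\bar f$ at degree $k=\lceil\log(1/\lambda)\rceil\ge\deg\bar f$, and call the result $h$. Then $\|h\|\le\eta$. By (2), the omitted part has norm at most $\lambda^4$. By Cauchy's estimate, $\Phi_1$ is $(2/\eta_0)$-Lipschitz on the ball of radius $\eta_0/2$. Let $\chi\in\mathbb R^m$, with $m=O(k^n)$, list the weighted coefficients $h^{(i)}_{a,\alpha}W^{|\alpha|}$. Then $\|\chi\|_1\le\eta$.

Third, expand $\Phi_1(\bar f+h)$ in $\chi$ up to degree

$$q_1=\left\lceil\frac{4\log(1/\lambda)}{\log(\eta_0/\eta)}\right\rceil=O(q).$$

Cauchy's estimates on the complex line through $h$ bound the remainder by $2(\eta/\eta_0)^{q_1+1}\le2\lambda^4$.

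Let $\phi$ list the monomials in $\chi$ of degree at most $q_1$. It does not depend on the record, its entries lie in $[-1,1]$, and its length is $N\le(m+1)^{q_1}$. Let $\Lambda$ contain the corresponding Taylor coefficients, in an orthonormal basis of $E^u$. Cauchy's estimates on the polydisc of radius $\eta_0/m$ bound them by $S=(m/\eta_0)^{q_1}$. Thus $N,S\le(\log1/\epsilon)^{Cq}$, and the total error is at most $\lambda^3$ for small $\epsilon$.

Since $\bar f+h$ is polynomial, we can compute $\Lambda$ by running the preparation and the iterations of (5) on power series in $\chi$ truncated at degree $q_1$. This takes $N^2(\log1/\epsilon)^{O(1)}=\epsilon^{-o(1)}$ operations. ∎
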